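# Recovering Additive Components from Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AUC of a scoring function depends only on the order it induces, yet additive scores trained on the AUC are read component by component. We show that this reading is justified. Suppose that the optimal order is that of an additive index with at least two active components, whose ranges have no gaps. Then the excess ranking risk of every additive score bounds the truncated squared error of its components, up to intercepts and one scale factor. The score need not be smooth, and the constant does not depend on the number of covariates. Its dependence on the weight of the leading component is sharp. The same inequality holds for Kendall's distance, and a variant covers discrete covariates. As an application, the Gibbs ranking posterior and its mean estimate the components at the univariate nonparametric rate, in high dimension and with an unknown, possibly discontinuous link.

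## 1 Introduction

Risk scores in medicine and credit are expected to order individuals correctly, and also to show how each covariate contributes. The first task is bipartite ranking, and it is usually assessed by the Area Under the ROC Curve (AUC). The second is the main reason for using additive scores. Guedj and Robbiano [10] combine the two. They build a Gibbs pseudo-posterior on sparse additive scores from the empirical ranking risk, and bound the excess risk of one draw (see [17] for linear scores). In their experiments they also compute the posterior mean, and plot the resulting score and the regression function against each active covariate. Their theory covers neither the mean nor the shapes in these plots.

This suggests a question. *If an additive score has nearly optimal AUC, must its components have nearly the right shapes?* With one active covariate the answer is no, because any increasing transformation preserves the AUC. The known comparison inequalities run in the opposite direction, from regression error to ranking error [4, 5]. The known way back fits an arbitrary monotone transformation [16], which does not preserve additivity.

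The exact version of the question belongs to conjoint measurement. Under connectedness or solvability conditions, two additive representations of one order with at least two active factors differ by an affine map [6, 15]. This says nothing about a score that misorders a small fraction of pairs. In statistics, Horowitz and Mammen [13, Theorem 3.2] estimate additive components under an unknown link at the squared rate $n^{-2k/(2k+1)}$. They work in fixed dimension and require $k\ge2$ derivatives of both the link and the components. Rank criteria avoid estimating the link, but their curvature is usually assumed, as in [7] for a linear index. The closest nonparametric analysis is that of Breunig and Martin [2, Theorem 3.2]. It assumes a local quadratic approximation of the criterion, and its rate contains a measure of ill-posedness.

We prove a global curvature inequality for the ranking risk, valid for all measurable additive scores. To our knowledge, it is the first version of the uniqueness theorem of conjoint measurement that tolerates misordered pairs with a sharp error bound. The proof borrows the self-correction idea of Blum, Luby and Rubinfeld [1] and the stability of Cauchy's equation [14, 18]. The statistical application uses the reduced variance of U-statistics [4] and localized prior mass bounds [3, 9].

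Section 2 fixes the notation. Section 3 contains the stability inequalities, which are our main results. Section 4 applies them to the two estimators of [10], and Section 5 concludes. All proofs are in Section 6.

## 2 Notation

Let $(\mathbf X,Y)$ take values in $\mathbb R^d\times\{\pm1\}$. Let $\mu$ be the law of $\mathbf X$, and let $\eta(\mathbf x)=\mathbb P[Y=1\mid \mathbf X=\mathbf x]$. A prime marks an independent copy, and $\Delta f=f(\mathbf X)-f(\mathbf X')$. The ranking risk is
$$L(s)=\mathbb P[(Y-Y')\Delta s<0]+\tfrac12\mathbb P[Y\ne Y',\ \Delta s=0].$$
We charge one half for ties, since otherwise constant scores would have zero risk. The excess risk is
$$\mathcal E(s)=L(s)-L(\eta)=\mathbb E\big[|\Delta\eta|\big(\mathbf 1\{\Delta s\,\Delta\eta<0\}+\tfrac12\mathbf 1\{\Delta s=0\}\big)\big].$$
We write $L_n$ for the U-statistic that estimates $L$ from $n\ge3$ i.i.d. observations.

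A score is *additive* if $s(\mathbf x)=\sum_j f_j(x_j)$ with measurable real functions $f_j$. Fix a product probability measure $\nu$ and an additive *index* $h=\sum_jh_j$ with bounded components. We normalize it by $\mathbb E_\nu h_j=0$ and $\operatorname{Var}_\nu h=1$. Let $I_j$ be the smallest closed interval containing the values of $h_j$, and let $\ell_j$ be its length. Put
$$S^\star=\{j:\ell_j>0\},\qquad d_0=|S^\star|,\qquad h_J=\sum_{j\in J}h_j,\qquad \sigma_J^2=\operatorname{Var}_\nu h_J,\qquad \lambda^2=1-\max_j\sigma_j^2 .$$
Thus $\lambda^2$ is the share of variance outside the leading component.

For $q\in[1,2]$, we compare an ordinal discrepancy and a cardinal one:
$$\mathcal D_q(s)=\mathbb E_\nu\big[|\Delta h|^{q-1}\mathbf 1\{\Delta h\neq0,\ \Delta s\,\Delta h\le0\}\big],\qquad
\mathcal R_q(s)=\inf_{a\ge0}\mathbb E_\nu\big[(1\wedge|a\Delta s-\Delta h|)^q\big].$$
The pairs counted by $\mathcal D_q$ are called *discordant*. The case $q=1$ is Kendall's distance, and $q=2$ corresponds to the excess ranking risk. We write $\mathcal D_q^K\le\mathcal D_q$ for the contribution of the pairs with $|h(\mathbf X)|\vee|h(\mathbf X')|\le K$.

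The truncation in $\mathcal R_q$ is unavoidable, because a component can be changed arbitrarily on a small set with little effect on the order. The letters $c,C$ denote positive constants that may change from line to line.

## 3 Stability of additive scoring functions

### 3.1 A reverse comparison inequality

**Assumption 1.** We have $\lambda>0$. For some $p\in(0,1]$ and every $j\in S^\star$, the law of $h_j(X_j)$ under $\nu$ is at least $p\,\mathrm{Unif}_{I_j}$.

If $\nu$ is uniform on $[0,1]^d$ and the components are Lipschitz, the second condition holds with $p=\min_{j\in S^\star}\ell_j/\mathrm{Lip}(h_j)$.

**Theorem 1.** *Let Assumption 1 hold and set $K=8/\sqrt p$. There is a constant $C$, depending only on $p$, such that for every $q\in[1,2]$ and every additive $s$,*
$$\mathcal R_q(s)\le C\lambda^{-(q+1)}\,\mathcal D_q^K(s).$$
*If $h(\mathbf X)$ also has a density bounded by $B\ge1$ under $\nu$, then conversely $\mathcal D_q(s)\le CB\,\mathcal R_q(s)$.*

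On additive scores, the ordinal and cardinal discrepancies are therefore equivalent. The constants involve neither $d$ nor $d_0$, and there is no logarithmic loss. The theorem also shows that an additive score which orders the central pairs well must order all pairs well.

### 3.2 Arbitrary covariates

Assumption 1 excludes discrete covariates. It can be dropped when each covariate has a small effect.

**Theorem 2.** *Let $\ell=\max_j\ell_j$. There is a universal constant $C$ such that for every $q\in[1,2]$ and every additive $s$,*
$$\mathcal R_q(s)\le C\big(\mathcal D_q(s)+\ell^q\big).$$

Both theorems are sharp in the following sense.

**Proposition 1.** *There are an index $h$ and an additive score $s$ with each of the following properties, where $c,C$ are universal.*

1. *For any given $\lambda\in(0,1/\sqrt2]$, Assumption 1 holds with $p=1$, while $\mathcal D_q(s)\le C\lambda^{q+1}$ and $\mathcal R_q(s)\ge c$.*
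2. *There are two components, both with bounded densities, and $\mathcal D_q(s)=0<\mathcal R_q(s)$.*
3. *For any given $d\geq 2$, we have $\ell=2/\sqrt d$, $\mathcal D_q(s)=0$ and $\mathcal R_q(s)\ge c\,\ell^q$.*

### 3.3 Consequences for the ranking risk

**Assumption 2.** For some $B\ge1$, we have $B^{-1}\nu\le\mu\le B\nu$. Moreover $\eta=g\circ h$ for a nondecreasing $g:\mathbb R\to[0,1]$, and $g(t)-g(t')\ge(t-t')/B$ whenever $t>t'$ are values of $h$ in $[-8/\sqrt p,8/\sqrt p]$.

The slope condition concerns only a central interval. The logistic link therefore satisfies it with a constant that does not depend on $d_0$.

**Corollary 1.** *Under Assumptions 1 and 2, every additive $s=\sum_jf_j$ satisfies*
$$\inf_{a\ge0}\ \sum_{j=1}^d\mathbb E_\nu\big[1\wedge(a\Delta f_j-\Delta h_j)^2\big]\le C\lambda^{-3}\mathcal E(s),$$
*where $C$ depends only on $p$ and $B$. If $g$ is $B$-Lipschitz, the same bound holds for $\inf_{a\ge0,\,t\in\mathbb R}\int(g(as+t)-\eta)^2\,\mathrm d\mu$.*

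This answers our question, whichever algorithm produced the score. The second statement says that, when the link is known, two numbers suffice to calibrate a good additive ranker.

## 4 Oracle inequalities

### 4.1 The randomized and averaged estimators

We take the procedure of [10]. Given functions $\phi_1,\dots,\phi_M$, let $s_\theta(\mathbf x)=\sum_{j,k}\theta_{jk}\phi_k(x_j)$. For a model $\mathbf m\subset\{1,\dots,d\}$, let $\pi_{\mathbf m}$ be uniform on the Euclidean ball of radius 2 in the $M|\mathbf m|$ corresponding coordinates. For $\beta\in(0,1)$ and $\delta>0$, set
$$\pi=\sum_{\mathbf m}w_{\mathbf m}\pi_{\mathbf m},\qquad w_{\mathbf m}\propto\binom d{|\mathbf m|}^{-1}\beta^{M|\mathbf m|},\qquad
\hat\rho_\delta(\mathrm d\theta)\propto e^{-\delta L_n(s_\theta)}\pi(\mathrm d\theta).$$
The randomized estimator is $\hat\theta^r\sim\hat\rho_\delta$. The averaged estimator is $\hat\theta^a=\int\theta\,\hat\rho_\delta(\mathrm d\theta)$. Since $L$ is not convex, Jensen's inequality does not transfer risk bounds from the first to the second.

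**Assumption 3.** Under $\nu$, at least one of the following holds.

- (a) The variable $h(\mathbf X)$ has a density bounded by $B$, and $g$ is $B$-Lipschitz.
- (b) For some $J$, both $h_J(\mathbf X)$ and $h_{J^c}(\mathbf X)$ have densities bounded by $B$.

Case (b) allows $g$ to jump. The synthetic model of [10] satisfies Assumptions 1, 2 and 3(a).

**Assumption 4.** For all $j$ and $v\in\mathbb R^M$, we have $B^{-1}\|v\|^2\le\operatorname{Var}_\nu\sum_kv_k\phi_k(X_j)\le B\|v\|^2$. Moreover $\sum_k\phi_k^2\le\Lambda^2$ for some $\Lambda\ge1$.

For $\theta\ne0$, let $h_{\theta,j}$ be the $j$th component of $s_\theta/\sqrt{\operatorname{Var}_\nu s_\theta}$. We measure the ranking and estimation errors together:
$$\operatorname{Err}(\theta)=\mathcal E(s_\theta)+\sum_{j=1}^d\operatorname{Var}_\nu(h_{\theta,j}-h_j).$$
This error is not truncated. Let $b=\min_\theta\operatorname{Var}_\nu(s_\theta-h)$ and $D=d_0M$. For $\varepsilon\in(0,1)$, put
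$$r_n=b+\frac{D\log n+d_0\log(ed/d_0)+\log(1/\varepsilon)}n,\qquad \tilde r_n=b+\frac{D+\log(1/\varepsilon)}n .$$

**Theorem 3.** *Let Assumptions 1–4 hold. There is $\Upsilon_0=\Upsilon_0(p,B,\lambda)>0$ with the following property. Let $\delta=\Upsilon n$ with $0<\Upsilon\le\Upsilon_0$. If $\Lambda^2r_n\le c_*$, then*
$$\mathbb P\big[\operatorname{Err}(\hat\theta^r)\vee\operatorname{Err}(\hat\theta^a)\le Cr_n\big]\ge1-2\varepsilon .$$
*The positive constants $c_*,C$ depend only on $p,B,\lambda,\beta,\Upsilon$.*

We do not need the Lipschitz condition on pairwise disagreement imposed in [10, Assumption 1] and [17].

### 4.2 Removing the logarithms

When every active component is detectable, the ambient dimension disappears from the bound.

**Theorem 4.** *In the setting of Theorem 3, with $c_*$ decreased if necessary, suppose also that $r_n\le c_*\min_{j\in S^\star}\sigma_j^2$. Then, with probability at least $1-3\varepsilon$,*
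$$\operatorname{Err}(\hat\theta^r)\vee\operatorname{Err}(\hat\theta^a)\le C\tilde r_n,\qquad
\hat\rho_\delta(\mathbf m\ne S^\star)\le\frac1n+e^{Cn\tilde r_n}\Big(\frac Dn\Big)^{M/2}.$$

### 4.3 Sobolev components

Let $\nu$ be uniform on $[0,1]^d$, and let $(\phi_k)$ be the trigonometric orthonormal basis without the constant.

**Corollary 2.** *Let Assumptions 1–3 hold, with the active components and all constants fixed. Suppose that $\sum_kk^{2\tau}\langle h_j,\phi_k\rangle^2<\infty$ for some $\tau>1/2$ and all $j$. Take $M=\lceil n^{1/(2\tau+1)}\rceil$ and $\delta=\Upsilon n$ as above. If $\log d=o(n^{2\tau/(2\tau+1)})$, then*
$$\operatorname{Err}(\hat\theta^r)\vee\operatorname{Err}(\hat\theta^a)=O_{\mathbb P}\big(n^{-2\tau/(2\tau+1)}\big),$$
*and $\hat\rho_\delta(\mathbf m=S^\star)\to1$ in probability.*

This is the classical rate for a single univariate function [8]. Compared with [13], the link needs no derivative and $d$ may grow almost exponentially in $n^{2\tau/(2\tau+1)}$. In exchange, our labels are binary and we assume that the index has a bounded density. For comparison, the leading term of the excess risk bound in [10, Theorem 6] is at best $n^{-2\tau/(3\tau+1)}$, under different design conditions.

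## 5 Conclusion

Additivity makes the AUC sensitive to the shapes of the components as soon as two of them are active. This justifies reading a fitted additive ranker one covariate at a time. It also gives the posterior mean of [10] the same guarantee as a posterior draw.

| Result | Assumptions | Content |
|---|---|---|
| Theorem 1 | 1 | Dimension-free stability, sharp in $\lambda$ |
| Theorem 2 | none | Stability up to the largest single effect |
| Corollary 1 | 1–2 | The excess risk controls the components |
| Theorem 3 | 1–4 | Bounds for both estimators |
| Theorem 4 | 1–4 | No logarithms, and support recovery |

The statistical results concern the exact posterior, and we make no claim about the cost of sampling it. The choice of $M$ in Corollary 2 uses $\tau$.

## 6 Proofs

Until the proof of Corollary 1, the covariates have law $\nu$. A weighted sum $W$ of independent symmetric signs, or of independent centered uniform variables, satisfies $\mathbb EW^4\le3(\mathbb EW^2)^2$. The Paley–Zygmund inequality then gives
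$$\mathbb P\big[|W|\ge\tfrac12(\mathbb EW^2)^{1/2}\big]\ge3/16. \tag{1}$$

Let $z_j$ be independent symmetric variables, and put $y_j=1\wedge z_j^2$. Apply (1) given the absolute values, and use $1\wedge\sum y_j\ge1-\prod(1-y_j)$. This yields
$$\mathbb E\Big[1\wedge\Big(\sum z_j\Big)^2\Big]\ge\tfrac3{64}\big(1-e^{-\sum\mathbb Ey_j}\big)\ge c\Big(1\wedge\sum\mathbb E[1\wedge z_j^2]\Big). \tag{2}$$

The first lemma finds the scale factor $a$ when there are two uniform components.

**Lemma 1.** *Let $(U,F)$ and $(V,G)$ be independent real random pairs, with $U$ and $V$ uniform on $[0,1]$. Put $T=U+V$ and $S=F+G$. There are universal constants $\epsilon_0,C$ with the following property. If $0<\epsilon\le\epsilon_0$ and*
$$\mathbb E\big[|\Delta T|^{q-1}\mathbf 1\{\Delta S\,\Delta T\le0\}\big]\le\epsilon^q,$$
*then there is $a>0$ such that, for almost every $|t|\le1/20$,*
$$\mathbb P[a\Delta F\le t+C\epsilon\mid\Delta U=t]\ge\tfrac12,\qquad \mathbb P[a\Delta G\le t+C\epsilon\mid\Delta V=t]\ge\tfrac12 .$$

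*Proof.* Put $\gamma=10^{-3}$ and $\zeta=27\epsilon/\gamma^2$. Choose $\epsilon_0$ so that $\zeta\le1/100$.

*Step 1: good points are ordered correctly.* For $z=(u,f,v,g)$, let $\varphi(z)$ be the expectation in the hypothesis with the first point fixed at $z$. Call $z$ good if $\varphi(z)\le\epsilon^q/\gamma$ and $\gamma\le T(z)\le2-\gamma$. A point is bad with probability at most $2\gamma$.

Suppose that $z_1,z_2$ are good, that $t=T(z_1)-T(z_2)>0$, and that $S(z_1)\le S(z_2)$. Any point whose $T$-value lies strictly between theirs is discordant with one of them. The density of $T$ is at least $\gamma$ there, so
$$2\epsilon^q/\gamma\ge\gamma\int_0^t\big(x\wedge(t-x)\big)^{q-1}\mathrm dx\ge\gamma t^q/4 .$$
Thus $t<\zeta/3$. For good points we obtain
$$T(z_1)-T(z_2)\ge\zeta/3\ \Longrightarrow\ S(z_1)>S(z_2). \tag{3}$$

*Step 2: median increments.* For $|t|\le1/2$, draw $U'$ uniformly subject to $U',U'+t\in[0,1]$, and put $U=U'+t$. Attach $F$ and $F'$ independently, using a fixed version of the conditional law of $F$ given $U$. Call their difference $F_t$. Its law is a version of the law of $\Delta F$ given $\Delta U=t$. Each of $(U,F)$ and $(U',F')$ has law at most twice the original one.

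Define $G_t$ in the same way, and let $m(t)$ be the midpoint of its interval of medians. The function $m$ is odd.

Construct $F_t$ and $G_x$ independently. The points $(U,F,V',G')$ and $(U',F',V,G)$ are each bad with probability at most $8\gamma$. Their $T$-values differ by $t-x$, and their $S$-values differ by $F_t-G_x$. If $t\le x-\zeta/3$, then (3) gives $\mathbb P[F_t\ge G_x]\le16\gamma$. By independence,
$$\mathbb P[F_t\ge m(x)]\le32\gamma\qquad\text{if }t\le x-\zeta/3. \tag{4}$$

*Step 3: triangles.* We claim that for $x_1,x_2,x_3\in[-1/4,1/4]$,
$$x_1+x_2+x_3\ge\zeta\ \Longrightarrow\ m(x_1)+m(x_2)+m(x_3)>0. \tag{5}$$
Put $t_i=x_i-(x_1+x_2+x_3)/3$. Then $\sum t_i=0$, $|t_i|\le1/3$ and $t_i\le x_i-\zeta/3$. Choose three points with cyclic differences $t_1,t_2,t_3$, uniformly among all such triples in $[0,1]$. Attach conditionally independent $F$-values to them.

The $i$th increment of $F$ has law at most twice that of $F_{t_i}$. By (4), with probability at least $1-192\gamma>0$, each increment is smaller than the corresponding $m(x_i)$. The increments sum to zero, which proves (5). In particular, $m(x)>m(x')$ whenever $x\ge x'+\zeta$ in $[-1/4,1/4]$.

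*Step 4: the inverse of $m$ is almost linear.* For $y\ge0$, put $\psi(y)=\sup\{t\in[0,1/4]:m(t)\le y\}$. Let $y_0=m(1/10)>0$. On $[0,y_0]$ we have $\psi\le1/10+\zeta<1/8$. We claim that
$$|\psi(y_1+y_2)-\psi(y_1)-\psi(y_2)|\le\zeta\qquad\text{for }y_1,y_2\in[0,y_0].$$
If $t_i\ge0$ and $m(t_i)\le y_i$, then (5) gives $m(t_1+t_2-\zeta)<y_1+y_2$. If instead $t_i\in(\psi(y_i),1/8]$, then (5) gives $m(t)>y_1+y_2$ for all $t\in[t_1+t_2+\zeta,1/4]$. These two facts prove the claim.

Set $a=\psi(y_0)/y_0>0$ and $\chi(y)=\psi(y)-ay$. Let $E=\sup_{[0,y_0]}|\chi|$, which is finite. For $y\le y_0/2$, doubling gives $|\chi(y)|\le(E+\zeta)/2$. For $y>y_0/2$, the identity $\chi(y_0)=0$ gives $|\chi(y)|\le|\chi(y_0-y)|+\zeta$. Hence $E\le3\zeta$.

For $x\in[\zeta,1/10-\zeta]$, we have $0<m(x)<y_0$ and $x\le\psi(m(x))\le x+\zeta$. Since $m$ is odd,
$$|am(x)-x|\le4\zeta\qquad\text{whenever }\zeta\le|x|\le1/10-\zeta .$$
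Given $|t|\le1/20$, choose such an $x$ in $[t+\zeta,t+3\zeta]$. By (4), $F_t\le m(x)$ with probability at least $1/2$. The same holds for $G_t$, because $m(t)<m(x)$. Finally, $am(x)\le t+7\zeta$. ∎

The next lemma extends this local information to all coordinates. In its statement, $\lambda$ is a free parameter and the variance of $h$ is not normalized. The components are still centered.

**Lemma 2.** *Let $c_0,\lambda\in(0,1]$ and $K\ge8$. Suppose that the coordinates split into two blocks $J_1,J_2$ such that the following hold.*

- *(a) The law of $h_{J_1}$ is at least $c_0\,\mathrm{Leb}$ on an interval of length $c_0$. The law of $h_{J_2}$ is at least $(c_0/\lambda)\,\mathrm{Leb}$ on an interval of length $c_0\lambda$. Both intervals lie in $[-K/4,K/4]$.*
- *(b) We have $\sigma_{J_1}\le1$ and $\sigma_{J_2}\le\lambda$. Also $\sigma_{J_1}\le\lambda$ unless $J_1$ is a singleton.*
- *(c) Call $j$ large if $\ell_j>10^{-4}c_0\lambda$. For each large $j$, we have $I_j\subset[-K/2,K/2]$, and the law of $h_j$ is at least $c_0\,\mathrm{Unif}_{I_j}$.*

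*Then $\mathcal R_q(s)\le C\lambda^{-(q+1)}\mathcal D_q^K(s)$ for every additive $s$, where $C$ depends only on $c_0$.*

*Proof.* Fix any $\alpha>\mathcal D_q^K(s)$. It suffices to prove $\mathcal R_q(s)\le C\lambda^{-(q+1)}\alpha$. Since $\mathcal R_q\le1$, we may assume that $\alpha\le c\lambda^{q+1}$ with $c$ small. Put $r=c_0\lambda$ and $\rho=r/100$.

We use the following construction. Suppose that the law of $h_J$ is at least $w\,\mathrm{Unif}_I$. Reweighting the marginal $\nu_J$ by a function of $h_J$ gives a probability measure $\nu_J^I\le w^{-1}\nu_J$ under which $h_J$ is uniform on $I$.

*Step 1: the scale factor.* The first interval in (a) contains $\lfloor1/\lambda\rfloor$ disjoint intervals of length $r$. For each of them the construction applies with $w_1=c_0^2\lambda$. For the second interval it applies with $w_2=c_0^2$.

Pair each of the first measures with the second one. The resulting product measures have disjoint supports, on which $|h|\le K/2$. So the sum of their values of $\mathcal D_q(s)$ is at most $\alpha/(w_1w_2)^2$, and one of these values is at most $C\alpha/\lambda$.

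Under that measure, translate the two partial indices and divide them by $r$. Lemma 1 applies with $\epsilon^q=C\alpha/\lambda^q$. It gives $a>0$ and $\zeta=C\alpha^{1/q}$ with the following property. Write $e_j=af_j-h_j$ and $e_J=\sum_{j\in J}e_j$. For $i=1,2$ and Borel $H\subset[-3\rho,3\rho]$,
$$\mathbb P\big[\Delta h_{J_i}\in H,\ \Delta e_{J_i}\le\zeta,\ |h_{J_i}(\mathbf X)|\vee|h_{J_i}(\mathbf X')|\le K/4\big]\ge\kappa_i\,\mathrm{Leb}(H), \tag{6}$$
where $\kappa_i=w_i^2/(4r)$. Here we used that the reweighted law of $\Delta h_{J_i}$ has density at least $1/(2r)$ on $H$. Note that $\kappa_1\ge c\lambda$ and $\kappa_2\ge c/\lambda$.

*Step 2: local errors create discordant pairs.* Let $\Gamma$ be a nonempty subset of one block. Let $R$ be the rest of that block, and let $J_i$ be the other block. Define
$$\Omega_\Gamma=\big\{|\Delta h_\Gamma|\le\rho,\ |h_\Gamma(\mathbf X)|\vee|h_\Gamma(\mathbf X')|\le K/2\big\},\qquad\Psi(z)=(\rho\wedge|z|)^q\,\mathbf 1\{|z|\ge2\zeta\}.$$

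By (b), $\sigma_R\le\lambda$, so $|h_R|\le2\lambda$ with probability at least $3/4$. Cut $[-2\lambda,2\lambda]$ into at most $C$ intervals of length at most $\rho$. By Cauchy–Schwarz and exchangeability, the event
$$\big\{|h_R(\mathbf X)|\vee|h_R(\mathbf X')|\le2,\ |\Delta h_R|\le\rho,\ \Delta e_R\le0\big\}$$
has probability at least $c$.

Fix the coordinates in $\Gamma\cup R$ of both points so that this event and $\Omega_\Gamma$ hold, and so that $\Delta e_\Gamma=-x\le-2\zeta$. If $\Delta e_{J_i}\le\zeta$ and $0<\Delta h\le\rho\wedge(x/2)$, then
$$a\Delta s=\Delta h+\Delta e_\Gamma+\Delta e_R+\Delta e_{J_i}\le x/2-x+\zeta\le0 .$$
By (6), the conditional contribution to $\mathcal D_q^K(s)$ is at least $\kappa_i(\rho\wedge x)^q/8$. Integrating and using exchangeability again, we get
$$\mathbb E\big[\Psi(\Delta e_\Gamma)\mathbf 1_{\Omega_\Gamma}\big]\le
\begin{cases}C\alpha\lambda&\text{if }\Gamma\subset J_1,\\ C\alpha/\lambda&\text{if }\Gamma\subset J_2.\end{cases}\tag{7}$$

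*Step 3: large coordinates.* Let $j$ be large. By (c), $\sigma_j^2\ge c_0\ell_j^2/12$. Cut $I_j$ into $N=\lceil2\ell_j/\rho\rceil$ equal cells. Then $N\le C/\lambda$ if $j\in J_1$, and $N\le C$ if $j\in J_2$. Independently of everything else, draw $Z_1,\dots,Z_N$ from the reweighted measures of these cells. Each of these measures is at most $(N/c_0)\nu_j$.

Let $k,k'$ be the cells containing $h_j(X_j)$ and $h_j(X_j')$. Join $X_j$ to $X_j'$ through $Z_k,\dots,Z_{k'}$. Every step of this path is one of the $N+1$ pairs
$$(X_j,Z_k),\qquad(X_j',Z_{k'}),\qquad(Z_l,Z_{l+1})\quad(l<N).$$
These pairs lie in $\Omega_{\{j\}}$. The last $N-1$ have disjoint supports, so the sum of all their laws is at most $3(N/c_0)^2\,\nu_j\otimes\nu_j$.

For at most $N+1$ real numbers $z_i$,
$$\Big(1\wedge\Big|\sum z_i\Big|\Big)^q\le\big(\rho^{-q}+(N+1)^{q-1}\big)\sum(\rho\wedge|z_i|)^q .$$
This is clear if some $|z_i|>\rho$, and otherwise it follows from Hölder's inequality. Since $(\rho\wedge|z|)^q\le\Psi(z)+C\alpha$, inequality (7) gives
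$$\mathbb E(1\wedge|\Delta e_j|)^q\le C\lambda^{-q}\Big(N^2\,\mathbb E\big[\Psi(\Delta e_j)\mathbf 1_{\Omega_{\{j\}}}\big]+N\alpha\Big)\le C\lambda^{-(q+1)}\alpha. \tag{8}$$

*Step 4: groups of small coordinates.* Let $\Gamma$ lie in one block, contain no large index, and satisfy $\sigma_\Gamma\le\rho/100$. Put $y_j=(\Delta e_j)^2$, $Z=\sum_\Gamma y_j$ and $\Phi(z)=1\wedge z^{q/2}$. Define
$$G=\Big\{\sum_{j\in\Gamma}(\Delta h_j)^2\le\rho^2/16,\quad \Big|\sum_{j\in\Gamma}\big(h_j(X_j)+h_j(X_j')\big)\Big|\le1\Big\}.$$
Let $G_j$ be the same event with the $j$th terms omitted and both thresholds halved. Since $\ell_j\le\rho/100$, we have $G_j\subset G$. By Markov's inequality, $\mathbb P[G_j]\ge3/4$.

Let $z_0$ be a median of $Z$. Then $\mathbb E[\Phi(Z)\mathbf 1_G]\ge\Phi(z_0)/4$. Telescoping and the concavity of $\Phi$ also give
$$\Phi(Z)\mathbf 1_G\ge\sum_j\big(\Phi(z_0+y_j)-\Phi(z_0)\big)\,\mathbf 1\Big\{\sum_{i<j}y_i\le z_0\Big\}\mathbf 1_{G_j}.$$
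The product of the two indicators is independent of $y_j$ and has mean at least $1/4$. By concavity again, $\Phi(Z)\le\Phi(z_0)+\sum_j(\Phi(z_0+y_j)-\Phi(z_0))$. Therefore
$$\mathbb E\Phi(Z)\le8\,\mathbb E[\Phi(Z)\mathbf 1_G].$$

Now condition on the unordered pairs $\{X_j,X_j'\}$. This fixes $G$ and $Z$, and leaves an independent symmetric sign on each $(\Delta h_j,\Delta e_j)$. By Jensen's inequality, $\mathbb E(1\wedge|\Delta e_\Gamma|)^q\le\mathbb E\Phi(Z)$.

On $G$, (1) and Chebyshev's inequality show that $|\Delta e_\Gamma|\ge\sqrt Z/2$ and $|\Delta h_\Gamma|\le\rho$ hold together with conditional probability at least $1/8$. In that case $\Omega_\Gamma$ holds. Combining these bounds with (7),
$$\mathbb E(1\wedge|\Delta e_\Gamma|)^q\le64\rho^{-q}\,\mathbb E\big[(\rho\wedge|\Delta e_\Gamma|)^q\mathbf 1_{\Omega_\Gamma}\big]\le C\lambda^{-(q+1)}\alpha. \tag{9}$$

*Step 5: summation.* By (b) and (c), there are at most $C$ large indices. Start with the other indices as singletons. Within each block, merge two groups whenever their union satisfies $\sigma_\Gamma\le\rho/100$. When this stops, all groups but at most one per block have variance above $(\rho/100)^2/2$. By (b), there are at most $C$ groups. Since $z\mapsto1\wedge|z|$ is subadditive, (8) and (9) prove the lemma. ∎

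**Lemma 3.** *Let Assumption 1 hold and let $\sigma_J>0$. The law of $h_J/\sigma_J$ is at least $c\,\mathrm{Leb}$ on an interval of length $c$ inside $[-2/\sqrt p,2/\sqrt p]$, where $c$ depends only on $p$.*

*Proof.* Rescale so that $\sigma_J=1$. Since $p\ell_j^2/12\le\sigma_j^2\le\ell_j^2/4$, the sum $Q=\sum_J\ell_j^2$ lies in $[4,12/p]$. Generate each $h_j$ by an independent coin: it is uniform on $I_j$ with probability $p$, and follows a residual law otherwise.

Given the coins and the residual variables, $h_J$ is its conditional mean $m_0$ plus a sum of independent centered uniform variables. Call the variance of this sum $v^2$. Then $12v^2\le Q$, $\mathbb E[12v^2]=pQ$ and $\mathbb Em_0^2\le1$. Hence
$$\mathbb P\big[p/6\le v^2\le1/p,\ |m_0|\le2/\sqrt p\big]\ge p/2-p/4=p/4 .$$

By (1) and Chebyshev's inequality, the centered sum has absolute value in $[v/2,4v]$ with probability at least $1/8$. Its density is symmetric and unimodal, so it is at least $1/(56v)$ on $(-v/2,v/2)$.

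Cover $[-2/\sqrt p,2/\sqrt p]$ by at most $21/p$ subintervals of length $\sqrt p/5$. For one of them, $I$, the event above and $m_0\in I$ hold together with probability at least $p^2/84$. In that case the conditional density of $h_J$ is at least $\sqrt p/56$ on $I$. ∎

*Proof of Theorem 1.* If $\max_j\sigma_j^2\ge1/3$, let $J_1$ consist of a maximizing index, so that $\sigma_{J_2}=\lambda$. Otherwise $\lambda^2>2/3$, and we can split the coordinates into two blocks with variances in $[1/3,2/3]$. In both cases (b) of Lemma 2 holds, $\sigma_{J_1}\ge1/2$ and $\sigma_{J_2}\ge\lambda/2$. Lemma 3 gives (a). Condition (c) follows from Assumption 1 and $\ell_j\le\sqrt{12/p}\le K/2$. This proves the first inequality.

For the converse, fix $a\ge0$. Put $e_j=af_j-h_j$, $e=\sum e_j$ and $R=\mathbb E(1\wedge|\Delta e|)^q$. Discordance implies $|\Delta h|\le|\Delta e|$. By Fubini's theorem, some $t$ satisfies $\mathbb E(1\wedge|e-t|)^q\le R$. The discordant pairs with $|\Delta h|\le1$ therefore contribute at most
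$$2\,\mathbb E\big[|\Delta h|^{q-1}\mathbf 1\{|\Delta h|\le2(1\wedge|e(\mathbf X)-t|)\}\big]\le CBR .$$

For a discordant pair with $|\Delta h|>1$, either some $|\Delta e_j|>1$, or
$$|\Delta h|^{q-1}\le\Big(\sum_j\Delta e_j\mathbf 1\{|\Delta e_j|\le1\}\Big)^2 .$$
Also $\mathbb E[|\Delta h|\mid X_j,X_j']\le\ell_j+\sqrt2\le C$. So these pairs contribute at most $C\sum_j\mathbb E[1\wedge(\Delta e_j)^2]$. They also contribute at most $\mathbb E|\Delta h|\le\sqrt2$. By (2), the smaller of these two bounds is at most $CR$. Take the infimum over $a$. ∎

*Proof of Theorem 2.* Since $\mathcal R_q\le1$, we may assume that $\ell\le10^{-7}$. Split the coordinates into two blocks with variances in $[1/3,2/3]$. By the Berry–Esseen theorem, the distribution function of each block sum is within $2\ell$ of the Gaussian one with the same variance. That Gaussian density exceeds $0.3$ on $[-1/2,1/2]$. Each subinterval of length $20\ell$ therefore has probability at least $2\ell$.

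Add to each block an independent component, uniform on $[-10\ell,10\ell]$. Leave $s$ unchanged and call the new index $\tilde h$. Both new block sums have density at least $1/10$ on $[-1/4,1/4]$. Lemma 2 applies with $\lambda=1$ and $c_0=1/10$, and no index is large. With tildes denoting quantities for $\tilde h$, we get $\tilde{\mathcal R}_q\le C\tilde{\mathcal D}_q$.

Since $|\Delta\tilde h-\Delta h|\le40\ell$,
$$\mathcal R_q\le2\tilde{\mathcal R}_q+C\ell^q,\qquad \tilde{\mathcal D}_q\le2\mathcal D_q+(80\ell)^{q-1}\,\mathbb P[|\Delta h|\le40\ell].$$
The last probability is at most $C\ell$, again by the Berry–Esseen theorem. ∎

*Proof of Proposition 1.* Write $e_j=af_j-h_j$. By independence and symmetry, $\mathbb E(1\wedge|a\Delta s-\Delta h|)^q\ge\frac12\mathbb E(1\wedge|\Delta e_j|)^q$ for each $j$.

(1) Let $X_1,X_2$ be uniform on $[-\sqrt3,\sqrt3]$. Take $h=\sqrt{1-\lambda^2}\,x_1+\lambda x_2$ and $s=h+\mathbf 1\{x_1>0\}$. In a discordant pair, $X_1$ and $X_1'$ lie on opposite sides of 0 within distance $C\lambda$, and $|\Delta h|\le C\lambda$. Thus $\mathcal D_q(s)\le C\lambda^{q+1}$. If $|a-1|\ge1/10$, the pairs on the same side of 0 give $\mathbb E(1\wedge|\Delta e_1|)^q\ge c$. Otherwise, $|\Delta e_1|\ge1/2$ for all pairs on opposite sides.

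(2) Before normalization, let $h_1$ be uniform on $[0,1]\cup[3,4]$ and let $h_2$ be uniform on $[0,1]$. The score $s=h+\mathbf 1\{h_1\ge3\}$ is a strictly increasing function of $h$. The argument used in (1) shows that $\mathcal R_q(s)>0$.

(3) Let the $X_j$ be symmetric signs. Take $h=d^{-1/2}\sum x_j$ and $s=h+h_1/2$. Since $\Delta h\in\ell\mathbb Z$ and $|\Delta h_1|\le\ell$, no pair is discordant. We have $e_1=(3a/2-1)h_1$ and $e_2=(a-1)h_2$, and one of these two coefficients has absolute value at least $1/5$. ∎

*Proof of Corollary 1.* Assumption 2 gives $\mathcal D_2^K(s)\le2B^3\mathcal E(s)$. By Theorem 1,
$$\mathcal R_2(s)\le C\lambda^{-3}\mathcal E(s). \tag{10}$$
The sum in the statement is at most 2 at $a=0$. By (2), its infimum is therefore at most $C\mathcal R_2(s)$. For the last claim, use $|g(x)-g(y)|\le B(1\wedge|x-y|)$ and choose $t$ by Fubini's theorem. ∎

From now on, Assumptions 1–4 hold, and constants may depend on the parameters listed in Theorem 3. We may assume that $b\le1/2$ and $D<n$.

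Let $\theta^\star$ attain $b$. By independence it is supported on $S^\star$, and $1/(2B)\le\|\theta^\star\|^2\le B$. Write $\bar\theta=\theta/\|\theta\|$, with $\bar0=0$. Put $u=\theta^\star/\|\theta^\star\|$ and $\varrho(\theta)=\|\bar\theta-u\|$. We repeatedly use the inequality $\|\bar x-\bar y\|\le2\|x-y\|/\|y\|$, valid in any normed space.

**Lemma 4.** *For all $\theta$, we have $\varrho(\theta)^2\wedge\Lambda^{-2}\le C(\mathcal E(s_\theta)+b)$. For $\theta\ne0$, we have $\operatorname{Err}(\theta)\le C(\varrho(\theta)^2+b)$.*

*Proof.* For $a\ge0$, put $v=a\theta-\theta^\star$, so that $\|v\|\ge\|\theta^\star\|\varrho(\theta)/2$. Let $v_j$ be its $j$th block, and let $P_j$ be the $j$th component of $s_v$. By Assumption 4, $|\Delta P_j|\le2\Lambda\|v_j\|$ and $\mathbb E_\nu(\Delta P_j)^2\ge2\|v_j\|^2/B$. Therefore
$$\frac2B\Big(\|v\|^2\wedge\frac1{4\Lambda^2}\Big)\le\sum_j\mathbb E_\nu\big[1\wedge(\Delta P_j)^2\big]\le2\sum_j\mathbb E_\nu\big[1\wedge(a\Delta f_j-\Delta h_j)^2\big]+4b,$$
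where the $f_j$ are the components of $s_\theta$. Corollary 1 gives the first claim.

Next we show that $\mathcal E(s)\le C\operatorname{Var}_\nu(s-h)$ for additive $s$. Under Assumption 3(a), this follows from $\mathcal E\le B^3\mathcal D_2$ and the converse in Theorem 1.

Under Assumption 3(b), put $e=s-h$. Discordance implies $|\Delta h|\le2|\Delta e_A|$ for $A=J$ or $A=J^c$. Given the coordinates in $A$ of both points, the pair $(h(\mathbf X),h(\mathbf X'))$ has density at most $B^2$ under $\nu$. Since $g$ is nondecreasing with values in $[0,1]$,
$$\iint_{|t-t'|\le x}|g(t)-g(t')|\,\mathrm dt\,\mathrm dt'\le x^2 .$$
Taking $x=2|\Delta e_A|$ and integrating proves the bound.

Apply this bound to $s=s_{\|\theta^\star\|\bar\theta}$. This score has the same order and the same standardization as $s_\theta$, and $\operatorname{Var}_\nu(s-h)\le C(\varrho(\theta)^2+b)$. Standardizing multiplies that variance by at most 4, which gives the second claim. ∎

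**Lemma 5.** *If $\Upsilon_0$ is small enough and $0<\delta\le\Upsilon_0n$, then for every additive $s$ the variable $\mathcal E_n(s)=L_n(s)-L_n(h)$ satisfies*
$$\mathbb E\exp\big(\pm\delta(\mathcal E_n(s)-\mathcal E(s))\big)\le2\exp(\delta\mathcal E(s)/2).$$

*Proof.* Define
$$\omega_{ij}=\tfrac12\big[\operatorname{sgn}(h(\mathbf X_i)-h(\mathbf X_j))-\operatorname{sgn}(s(\mathbf X_i)-s(\mathbf X_j))\big],\qquad W_i=\frac1{n-1}\sum_{j\ne i}\omega_{ij}.$$
Put $\xi_i=(1+Y_i)/2-\eta(\mathbf X_i)$. Then $\mathcal E_n=A_n+N_n$, where $N_n=\frac2n\sum_i\xi_iW_i$. The term $A_n$ is the U-statistic with kernel $(\eta(\mathbf X_i)-\eta(\mathbf X_j))\omega_{ij}\in[0,1]$ and mean $\mathcal E$.

We have $\frac1n\sum_iW_i^2\le\frac1{n-1}+V_n$, where $V_n$ is the U-statistic of order three with kernel $|\omega_{ij}\omega_{ik}|$. To bound its mean, let $t(\mathbf x)$ be the $\nu$-measure of the points discordant with $\mathbf x$. Under either case of Assumption 3, the index has density at most $B$. Hence
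$$\mathcal D_2(s)\ge\mathbb E_\nu\int_0^\infty(t(\mathbf X)-2Bx)_+\,\mathrm dx=\frac{\mathbb E_\nu t^2}{4B}.$$
The converse in Theorem 1 and (10) now give $\mathbb EV_n\le B^3\mathbb E_\nu t^2\le C\mathcal E$.

Let $k=\lfloor n/3\rfloor$, and let $Z$ be a U-statistic of order at most three with kernel in $[0,1]$. Hoeffding [12, Section 5] writes $Z$ as an average of means of $k$ independent terms. With $e^x\le1+x+x^2$ on $[-1,1]$, this gives $\mathbb Ee^{x(Z-\mathbb EZ)}\le e^{x^2\mathbb EZ/k}$ for $|x|\le k$.

Given the covariates, Hoeffding's lemma bounds the expectation of $e^{\pm2\delta N_n}$ by $\exp(2\delta^2n^{-2}\sum W_i^2)$. By Cauchy–Schwarz, the expectation in the statement is at most
$$\exp\Big(\frac{2\delta^2\mathcal E}k+\frac{\delta^2}{n(n-1)}+\frac{2\delta^2\mathbb EV_n}n\Big).$$
This is at most $2e^{\delta\mathcal E/2}$ when $\Upsilon_0$ is small. ∎

*Proof of Theorem 3.* Abbreviate $\mathcal E(s_\theta)$ to $\mathcal E$. Let $\mathcal N$ be the set of $\theta$ in the ball of the model $S^\star$ with $\varrho(\theta)^2\le D/n$. By Lemma 4, $\mathcal E\le C(b+D/n)$ on $\mathcal N$.

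For $k\ge2$, a cap of Euclidean radius $t$ on the unit sphere of $\mathbb R^k$ has normalized measure at most $(Ct)^{k-1}$. If $t\le1$, it has measure at least $(ct)^{k-1}$. Hence
$$\pi(\mathcal N)\ge w_{S^\star}\big(c\sqrt{D/n}\big)^{D-1},\qquad w_{S^\star}\ge(1-\beta)\binom d{d_0}^{-1}\beta^D. \tag{11}$$

By Jensen's inequality, $(\int e^{-\delta\mathcal E_n}\mathrm d\pi)^{-1}\le\pi(\mathcal N)^{-2}\int_{\mathcal N}e^{\delta\mathcal E_n}\mathrm d\pi$. Apply Lemma 5 and Markov's inequality to this bound, and then to the numerator of the posterior. For any fixed function $F\ge0$, with probability at least $1-\varepsilon$,
$$\int F\,\mathrm d\hat\rho_\delta\le\frac{16}{\varepsilon^2}\,e^{C(nb+D)}\,\frac{\int Fe^{-\delta\mathcal E/2}\,\mathrm d\pi}{\pi(\mathcal N)}. \tag{12}$$
Take $F=e^{\delta\mathcal E/4}$. By (11), $\pi(\mathcal N)\ge e^{-Cnr_n}$. So, with $\mathsf r=r_n$,
$$\int e^{\delta\mathcal E/4}\,\mathrm d\hat\rho_\delta\le e^{Cn\mathsf r}. \tag{13}$$

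We show that (13), for any $\mathsf r\in[\tilde r_n,r_n]$, bounds both errors by $C\mathsf r$. For the randomized estimator, Markov's inequality gives $\mathcal E\le C\mathsf r$ with conditional probability at least $1-\varepsilon$. For small $c_*$, Lemma 4 then gives $\varrho(\hat\theta^r)^2\le C\mathsf r<1$ and $\operatorname{Err}(\hat\theta^r)\le C\mathsf r$.

For the averaged estimator, note that $\mathcal E\ge c\Lambda^{-2}-b$ on $\{\varrho>1/\Lambda\}$. For small $c_*$, (13) bounds the posterior mass of this set by $e^{-nr_n}\le1/n$. Also $\int\mathcal E\,\mathrm d\hat\rho_\delta\le C\mathsf r$ by Jensen's inequality. Lemma 4 therefore yields
$$\int\varrho^2\,\mathrm d\hat\rho_\delta\le C\mathsf r .$$
In particular, $\hat\rho_\delta(\theta=0)\le1/2$.

The risk $L_n$ depends only on the direction of $\theta$. Given a nonempty model and a direction, the posterior law of $\|\theta\|$ is thus its prior law, whose mean is at least 1. Consequently $R=\int\|\theta\|\,\mathrm d\hat\rho_\delta\ge1/2$, and
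$$\Big\|\frac{\hat\theta^a}R-u\Big\|=\frac1R\Big\|\int\|\theta\|(\bar\theta-u)\,\mathrm d\hat\rho_\delta\Big\|\le4\int\varrho\,\mathrm d\hat\rho_\delta\le C\sqrt{\mathsf r}.$$
Hence $\hat\theta^a\neq0$ and $\varrho(\hat\theta^a)^2\le C\mathsf r$. Lemma 4 completes the proof. ∎

*Proof of Theorem 4.* Let $\Theta_0$ be the set of $\theta$ whose model contains $S^\star$ and which satisfy $\varrho\le1/\Lambda$. If the model omits some $j\in S^\star$, then $\varrho^2\ge\|u_j\|^2\ge c(\sigma_j^2-b)$. By Lemma 4, $\mathcal E\ge cr_n/c_*$ outside $\Theta_0$, with $c$ independent of the small constant $c_*$. We may thus choose $c_*$ so that $e^{-\delta\mathcal E/4}\le\pi(\mathcal N)$ outside $\Theta_0$, and so that (13) gives $\hat\rho_\delta(\Theta_0^c)\le1/n$.

On $\Theta_0$ we have $\mathcal E\ge c\varrho^2-b$. Let $S^\star\subset J\subset\mathbf m$ and $k=M|J|$. Under $\pi_{\mathbf m}$, the direction of the restriction of $\theta$ to $J$ is uniform on the sphere of $\mathbb R^k$. It lies within $2\varrho(\theta)$ of $u$. The bound on caps gives
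$$\int e^{-cn\varrho^2}\mathrm d\pi_{\mathbf m}\le\int_0^\infty e^{-x}\big(C\sqrt{x/n}\big)^{k-1}\mathrm dx\le\big(C\sqrt{k/n}\big)^{k-1}. \tag{14}$$
Moreover,
$$\sum_{\mathbf m\supset S^\star}\frac{w_{\mathbf m}}{w_{S^\star}}=\sum_{i=0}^{d-d_0}\binom{d_0+i}i\beta^{iM}\le(1-\beta)^{-(d_0+1)}. \tag{15}$$

Take $J=S^\star$ in (14). Together with (11) and (15), this gives
$$\pi(\mathcal N)^{-1}\int e^{-\delta\mathcal E/4}\,\mathrm d\pi\le1+e^{C(nb+D)}.$$
By (12), inequality (13) holds with $\mathsf r=\tilde r_n$, and the error bounds follow.

Finally, apply (12) with $F$ equal to the indicator of $\Theta_0\cap\{\mathbf m\ne S^\star\}$. For each model involved, use (14) with $|J|=d_0+1$. The ratio in (12) is then at most $e^{C(nb+D)}(D/n)^{M/2}$. A union bound completes the proof. ∎

*Proof of Corollary 2.* Assumption 4 holds with $\Lambda^2=2M$, and $b=O(M^{-2\tau})$. For fixed $\varepsilon$,
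$$\Lambda^2r_n=O\big((M^2\log n+M\log d)/n\big)\to0 .$$
So Theorem 4 applies for large $n$. Since $n\tilde r_n=O(M)$ and $(D/n)^{M/2}\le e^{-cM\log n}$, both claims follow. ∎
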